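# Exactness of Shor's Dual Estimate by a Nearest-Point Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of Shor's theorem. For a real polynomial $P$ with finite infimum $P^*$, the dual estimate of the modified quadratic problem equals $P^*$ iff $P-P^*$ is a sum of squares of polynomials. Whenever the estimate is finite, the dual problem amounts to finding a point of a closed set nearest to the origin, and the components of that point are the polynomials to be squared. The tools are completion of the square and the Weierstrass theorem. We use no translation lemma, no semidefinite matrices or duality theory, and no theorem on the closedness of the cone of sums of squares.

**Key words.** Dual estimates, global minimization of polynomials, redundant constraints, sums of squares.

Consider the problem of finding

$$f^*=\inf\{f_0(x): x\in E^n,\ f_i(x)=0,\ i\in I\},$$

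where $E^n$ is real Euclidean space and $I$ is finite. With a vector of Lagrange multipliers $u$ one associates the lower bound

$$\Psi(u)=\inf_{x\in E^n}\Big[f_0(x)+\sum_{i\in I}u_if_i(x)\Big]\leqslant f^* .$$

The dual estimate is $\Psi^*=\sup_u\Psi(u)$, and it is called exact if $\Psi^*=f^*$.

An exact estimate need not be attained. If $x\in E^1$ is minimized subject to $x^2=0$, then $\Psi(u)=-1/(4u)$ for $u>0$ and $\Psi(u)=-\infty$ otherwise. Thus $\Psi^*=f^*=0$, but no multiplier is optimal.

Shor [10, Theorem 1] found the criterion of exactness for the quadratic problems that arise from the minimization of a polynomial. A complete proof has to exclude the behaviour just described. In this note one identity, formula (4), does this and also selects the required sum of squares. Earlier proofs are discussed at the end of Section 1.

## 1. The Dual Estimate for the Global Minimum of a Polynomial

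Let $P(x)=P(x_1,\dots,x_n)$ be a real polynomial with $P^*=\inf_x P(x)>-\infty$. The infimum need not be attained.

**THEOREM 1** (Shor). *The dual estimate $\Psi^*$ of the modified quadratic problem for $P$ equals $P^*$ iff $P-P^*$ is a sum of squares of real polynomials. For $n=1$ one always has $\Psi^*=P^*$.*

We recall the definition of the modified problem. Choose integers $l_i\geqslant0$ such that the degree of $P$ in $x_i$ is at most $2l_i$ (in [10] it equals $2l_i$). Let $A$ be the set of integer vectors $a$ with $0\leqslant a_i\leqslant l_i$, and let $N$ be the number of these vectors. Put $R[0]=1$ and introduce $N-1$ independent variables $R[a]$, $a\in A\setminus\{0\}$. They are linked to $x$ by the substitution

$$R[a]=x^a=x_1^{a_1}\cdots x_n^{a_n}. \tag{1}$$

Every monomial of $P$ has the form $x^{a+b}$ with $a,b\in A$. Hence some linear combination $K(R)$ of the products $R[a]R[b]$ becomes $P$ under (1). Fix any such $K$. The *modified quadratic problem* is to minimize $K(R)$ subject to all the constraints

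$$R[a]R[b]-R[c]R[d]=0,\qquad a,b,c,d\in A,\quad a+b=c+d. \tag{2}$$

Its Lagrange function $L(R,\lambda)$ is $K(R)$ plus the linear combination of the left sides of (2) with coefficients $\lambda$. We write

$$\Psi(\lambda)=\inf_R L(R,\lambda),\qquad \Psi^*=\sup_\lambda\Psi(\lambda).$$

For every $\lambda$, substitution (1) turns $L(R,\lambda)$ into $P(x)$. Therefore $\Psi^*\leqslant P^*$.

**EXAMPLE.** Let $P(x)=x^6-2x^4+x^2=(x^3-x)^2$, $l_1=3$ and $K(R)=R[3]^2-2R[2]^2+R[1]^2$. Then

$$K(R)+2\big(R[2]^2-R[1]R[3]\big)=\big(R[3]-R[1]\big)^2 .$$

So the square, rewritten in the variables $R$, is itself a Lagrange function, and $\Psi^*=P^*=0$.

*Proof of Theorem 1.* The computation in the example works in general.

**LEMMA 1.** *If $\gamma$ is a real number and $P-\gamma$ is a sum of squares of real polynomials, then $\Psi(\lambda)\geqslant\gamma$ for some $\lambda$.*

*Proof.* Write $P=\gamma+\sum_jq_j^2$, omitting zero summands. If any remain, let $m$ be their highest degree in $x_i$. The coefficient of $x_i^{2m}$ in $\sum_j q_j^2$ is a sum of squares of real polynomials in the other variables, not all zero. It is therefore nonzero, and $m\leqslant l_i$. Consequently each $q_j$ is obtained by (1) from an affine function $h_j(R)$.

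The function $D=\gamma+\sum_jh_j^2-K$ is a linear combination of products $R[a]R[b]$, and it vanishes under (1). So for each $s$ the coefficients of the products with $a+b=s$ add up to zero. Subtracting one fixed product of this group from every product of the group therefore leaves $D$ unchanged. It also turns each product into a left side of (2). Hence $\gamma+\sum_jh_j^2=L(R,\lambda)$ for some $\lambda$, and $\Psi(\lambda)\geqslant\gamma$. Lemma 1 is proved.

For the converse, consider the vectors $q=(q_1,\dots,q_N)$ whose components are real linear combinations of the monomials $x^a$, $a\in A$. Put

$$|q|^2=q_1^2+\dots+q_N^2,\qquad \|q\|^2=\int_{[0,1]^n}|q(x)|^2\,dx .$$

A polynomial vanishing on the cube is zero, so these vectors form a finite-dimensional Euclidean space with norm $\|q\|$. In this space let

$$M=\{q:\ P-|q|^2\text{ is a constant}\}.$$

The set $M$ is closed, since it is defined by polynomial equations in the coefficients of $q$.

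**THEOREM 2.** *If $\Psi^*>-\infty$, then $M$ contains a point $q^*$ nearest to the origin, and every such point satisfies*

$$P-\Psi^*=|q^*|^2 .$$

*Moreover, $\Psi^*=\Psi(\lambda^*)$ for some $\lambda^*$.*

*Proof.* We first recall that a non-negative polynomial of degree at most two in $k$ variables is a sum of $k+1$ squares of affine functions. Write it as $\alpha t^2+2th+g$, where $t$ is one of the variables and $h,g$ depend only on the others. Non-negativity gives $\alpha\geqslant0$. If $\alpha=0$, it also gives $h=0$, and $t$ is absent. If $\alpha>0$, subtracting $\alpha(t+h/\alpha)^2$ leaves $g-h^2/\alpha$, which is the minimum over $t$ and so is non-negative. After $k$ steps a non-negative constant remains.

Let $\Psi(\lambda)$ be finite. Apply this fact to $L(R,\lambda)-\Psi(\lambda)$, with $k=N-1$, and substitute (1). We obtain

$$P-|q|^2=\Psi(\lambda)\quad\text{for some } q\in M. \tag{3}$$

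In particular the closed set $M$ is nonempty, so by the Weierstrass theorem it has a point $q^*$ of least norm.

A constant equals its integral over the unit cube. Hence

$$P-|q|^2=\int_{[0,1]^n}P(x)\,dx-\|q\|^2\qquad\text{for all } q\in M. \tag{4}$$

Thus $\gamma^*=P-|q^*|^2$ is the largest of these constants. By (3), $\Psi(\lambda)\leqslant\gamma^*$ for all $\lambda$. By Lemma 1, $\Psi(\lambda^*)\geqslant\gamma^*$ for some $\lambda^*$. So $\Psi^*=\Psi(\lambda^*)=\gamma^*$, and Theorem 2 is proved.

We return to Theorem 1.

(Necessity). If $\Psi^*=P^*$, then $P-P^*=|q^*|^2$ by Theorem 2.

(Sufficiency). If $P-P^*$ is a sum of squares, then $\Psi^*\geqslant P^*$ by Lemma 1. The opposite inequality always holds.

(The case $n=1$). It suffices to show that every non-negative polynomial $F$ in one variable is a sum of squares. This is clear for constants. Otherwise $F$ attains its minimum at a point $t$, where $F'(t)=0$, and so

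$$F(x)=F(t)+(x-t)^2G(x)$$

for a polynomial $G$ of smaller degree. Here $F(t)\geqslant0$, and $G(x)\geqslant0$ for $x\ne t$, hence everywhere. Induction on the degree finishes the proof of Theorem 1.

We now compare this argument with earlier work. The proof in [10] moves a global minimum point to the origin. This requires such a point to exist, and it rests on a translation lemma whose proof is given separately in [9]. In the necessity part, the existence of optimal multipliers is stated without argument. Above, no point is moved and optimal multipliers are produced. The comparison of coefficients in the second paragraph of the proof of Lemma 1 is Shor's.

The later treatments use the Gram matrix method of Choi, Lam and Reznick [1]. Its relation to Shor's problem is explained by Parrilo and Sturmfels [7, Lemma 3.1 and Section 4.3]. The method identifies the estimate with the supremum of the numbers $\gamma$ for which $P-\gamma$ is a sum of squares. Lemma 1 and formula (3) are this known correspondence, with the standard degree bound, written without matrices. Attainment of the supremum is then obtained in one of two ways:

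- Lasserre [4] introduces the moment problem, exhibits a strictly feasible point and applies strong duality for semidefinite programs.
- One uses the closedness of the cone of sums of squares of bounded degree, which goes back to Robinson [8]; see [5, Section 3.8]. The classical proof bounds the number of squares by Carathéodory's theorem and passes to a limit in their coefficients.

The shortest earlier route known to us is the second, with the trace proof of closedness given, for example, in [2, Lemma 2.1]. One chooses an orthonormal basis of polynomials, so that the trace of a Gram matrix is the integral of the polynomial it represents. One then bounds positive semidefinite matrices by their traces, extracts a convergent subsequence, notes that the limit is positive semidefinite, and factors it.

Formula (4) is the counterpart of that trace identity, and the idea of controlling squares by an integral is not ours. The contribution here is to use the norm as the *objective* of the dual problem. The steps just listed are then replaced by the choice of a nearest point, which is already the required decomposition. Relative to this route the saving is confined to the attainment step, so it is smaller than the saving relative to [10]. Compactness is still used, through the Weierstrass theorem. The induction for $n=1$ is also known; see [6] for a version with rational coefficients.

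## 2. Final Remarks

By Lemma 1 and Theorem 2,

$$\Psi^*=\max\{\gamma:\ P-\gamma\text{ is a sum of squares}\}=\int_{[0,1]^n}P(x)\,dx-\operatorname{dist}(0,M)^2,$$

where all three expressions are $-\infty$ if $M$ is empty. The middle expression does not depend on the choice of the $l_i$ or of $K$, and it is unchanged by invertible affine changes of $x$. Shor's translation lemma is therefore a consequence of the proof.

For $n\geqslant2$ the estimate can be inexact, because by Hilbert's theorem [3] there are non-negative polynomials that are not sums of squares. Theorem 2 still applies to them whenever the estimate is finite. The set $M$ is in general nonconvex, and we claim no computational advantage for the nearest-point formulation.
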